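# Learning Stochastically Evolving Networks with Many Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network whose vertices hold one of $q$ values, redrawn at random over time. An algorithm knows the initial state, but afterwards can only ask whether the two ends of an edge agree. Jayaram introduced this problem for $q=2$. We ask how many values can be tracked, and show that on spectral expanders of large degree $d$ there is a sharp threshold at $q=(1+\sqrt2)d$.

Above the threshold, on any graph of maximum degree $d$, every algorithm is soon right on only a vanishing fraction of the vertices, even if it sees every edge at every step without noise. Below it, on near-Ramanujan graphs, a polynomial-time algorithm stays right on a constant fraction of the vertices for exponentially many steps. It tolerates any noise rate below $1/2$ and makes $O(q)$ probes per step, which is optimal. For $q$ proportional to $d$, any polynomially small bound on the nontrivial normalized eigenvalues suffices.

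## 1 Introduction

Jayaram [8] studies a graph with binary vertex values that change at random and must be followed through a few noisy edge probes per step. His model combines the edge observations of Globerson et al. [6] with the evolving data framework of [1]. The motivation is that comparing two neighboring pixels, or two friends, is easier than classifying either one.

This motivation applies equally to many classes, but the mathematics changes. With two values, a known vertex and a correct probe determine the neighbor. With many values, the usual answer is "different", which says almost nothing, and a vertex can change without affecting any edge. So a graph might support only a limited number of values, however often it is probed. We determine this number asymptotically for expanders, and show that no graph of the same degree supports more.

To our knowledge the question has not been studied. The static problem with many values is treated in [7], and [2] considers communities in a graph whose edges evolve. The closest threshold result is that of Ghasemian et al. [5], whose labels evolve as ours do. They draw a new sparse block model at every step and derive a Kesten–Stigum type condition from robust reconstruction on trees. Here the graph is fixed, so space-time is not locally a tree, and we prove both sides of an information-theoretic threshold.

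### 1.1 Results & Techniques

At each step, each of the $n$ vertices redraws its value uniformly with probability $1/n$. The algorithm makes $k$ probes, each wrong with probability $\alpha<1/2$. Its *accuracy* $\mathrm{acc}_t$ is the fraction of vertices it labels correctly at time $t$. Throughout,
$$\mu=1+\sqrt2 .$$
We begin with two limits on every algorithm.

**Theorem (1).** *On any graph, $\mathbb E[\mathrm{acc}_t]\le (4k+1)/q+e^{-t/n}$.*

**Theorem (3).** *If the maximum degree is at most $d$ and $q\ge(\mu+\epsilon)d$, then $\mathbb E[\mathrm{acc}_t]\le Cq^{-\kappa}+Ce^{-\kappa t/n}$ for every $k$, where $C,\kappa>0$ depend only on $\epsilon$.*

Our main result matches both. For a $d$-regular graph, let $\lambda=\max(|\lambda_2|,|\lambda_n|)$, where the $\lambda_i$ are the eigenvalues of the normalized adjacency matrix.

**Theorem (9).** *For all $\epsilon>0$ and $\alpha<1/2$ there are $C,\theta_*>0$ with the following property. Let $G$ be $d$-regular with $d\ge C$, $n\ge d^C$ and $\lambda\le d^{-\epsilon}$, and let $\epsilon d\le q\le(\mu-\epsilon)d$. With $Cq$ probes per step, the Bridge Algorithm has $\mathrm{acc}_t\ge\theta_*$ for all $t\le\exp(n/d^C)$, with probability at least $1-\exp(-n/d^C)$.*

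Theorem 10 handles smaller $q$, with accuracy close to $1$.

The range $d<q<\mu d$ is the surprising one. When $q\ge(1+\epsilon)d$, the vertices holding a given value at a given time form only components of logarithmic size [4, 10]. The name of the value survives along paths that move both forward and backward in time.

We borrow several ideas. That two independent paths agreeing on a symbol of a large alphabet nearly certify it is due to Mossel [12], and was used for block models in [9]. Lemma 4 adapts an argument of Krivelevich [10] and Diskin–Krivelevich [4, Lemma 2.4]. Locating a percolation threshold by the top eigenvalue of a kernel is standard [3], as are Kempe-chain swaps and sequential tests [13]. The main new step is Lemma 8, which shows that wrong labels, however they are placed, multiply by a factor independent of how far we propagate labels.

## 2 Noiseless Probes

### 2.1 The model

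Fix a known graph $G=(V,E)$ with $n$ vertices, and an integer $q\ge2$.

- The state $x_0$ is uniform in $[q]^V$ and is given to the algorithm.
- At the start of step $t\ge1$, each vertex independently, with probability $1/n$, *redraws* its value uniformly from $[q]$. This gives $x_t$.
- The algorithm probes at most $k$ distinct edges. A probe of $uv$ reports whether $x_t(u)=x_t(v)$, and is wrong independently with probability $\alpha$.
- The algorithm outputs $h_t\in[q]^V$, and $\mathrm{acc}_t=\frac1n|\{v:h_t(v)=x_t(v)\}|$.

For $q=2$ a vertex flips with probability $1/(2n)$, as in [8]. The bounds of this section hold for every $\alpha$, including $\alpha=0$.

**Theorem 1.** *Every algorithm on every graph satisfies $\mathbb E[\mathrm{acc}_t]\le(4k+1)/q+e^{-t/n}$.*

*Proof.* Let $P_v$ count the probes of edges at $v$ from its last redraw, or from the start if there is none, through time $t$. A probe at time $s$ is counted at each endpoint with probability $(1-1/n)^{t-s}$. Hence $\sum_v\mathbb E P_v\le2kn$.

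Except with probability at most $e^{-t/n}$, the vertex $v$ has redrawn. In that case condition on all randomness other than its last drawn value $y$. Run the algorithm with $y$ replaced by a new symbol that equals nothing. Suppose this run compares the symbol with $r$ distinct values.

If $y$ is none of these, the real run is identical. So $h_t(v)=y$ with conditional probability at most $(r+1)/q$. Moreover $P_v\ge i$ if $y$ is the $i$-th of these values, and $P_v\ge r$ if it is none of them. The conditional mean of $P_v$ is therefore at least $r/2$. Thus
$$\Pr[h_t(v)=x_t(v)]\le e^{-t/n}+(2\,\mathbb EP_v+1)/q .$$
Average over $v$. ∎

### 2.2 Intuition

Measure time in units of $n$ steps. A vertex takes a given value at rate about $1/q$, and keeps it for a nearly exponential time of mean one. A stay of length $x$ overlaps stays of length $y$, at neighbors and with the same value, with intensity about $\frac dq(x+y)e^{-y}\,dy$. For $f(x)=\sqrt2+x$ we have
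$$\int_0^\infty (x+y)f(y)e^{-y}\,dy=(1+\sqrt2)x+(2+\sqrt2)=\mu f(x).\tag{1}$$
So chains of overlapping stays should die out exactly when $\mu d<q$.

### 2.3 Analysis of the clusters

Fix $v$ and $t$. In $V\times\{0,\dots,t\}$, join $(u,s)$ to $(u,s+1)$, and to $(u',s)$ for each edge $uu'$. If $x_t(v)\in Q\subseteq[q]$, let $K_Q$ be the component of $(v,t)$ among the points with values in $Q$. It is a union of *runs*, meaning maximal time intervals at a single vertex. Its *weight* is
$$w(K_Q)=\#\text{runs}+|K_Q|/n .$$
If $K_Q$ reaches time $0$, its weight is at least $t/n$.

**Lemma 2.** *For each $\epsilon>0$ there are $C,\kappa>0$ such that, if $G$ has maximum degree at most $d$, $|Q|=j\in\{1,2\}$ and $q\ge\max\{C,j(\mu+\epsilon)d\}$, then for all $z\ge 0$,*
$$\Pr[x_t(v)\in Q,\ w(K_Q)\ge z]\le (C/q)e^{-\kappa z}.$$

*Proof.* A vertex outside $Q$ enters it with probability $j/(nq)$ per step. It then stays for a geometric time with parameter $(1-j/q)/n$.

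At each vertex and each integer time, start a Poisson number of intervals with mean $-\log(1-j/(nq))$, and give them independent lengths with this geometric law. Construct the visits to $Q$, beginning in the remote past, by following one such interval whenever the vertex was outside $Q$ at the preceding step and an interval starts. Each run is then the restriction to $[0,t]$ of a different Poisson interval.

Say that two intervals *touch* if they overlap and lie at adjacent vertices. Divide lengths by $n$, and let $y$ denote a random scaled length. Uniformly in $n$, it has an exponential tail, with $\mathbb Ey\le1+O(1/q)$ and $\mathbb Ey^2\le2+O(1/q)$.

Under breadth-first exploration, the component of a given interval is dominated by a branching process. In it, the children of an interval of length $x$ form a Poisson process of intensity $c(x+y)\Pr[dy]$, where $c=(1+O(1/q))jd/q$. As in (1), for some $\eta=\eta(\epsilon)>0$ and all large $q$,
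$$c\,\mathbb E[(x+y)f(y)]\le(1-2\eta)f(x).$$
By the exponential tail, for a small constant $s>0$ and all $x\ge0$,
$$c\,\mathbb E\big[(x+y)(e^{sf(y)}-1)\big]\le(1-\eta)sf(x).$$
Let $F$ be the sum of $f$ over the whole tree. The exponential formula for Poisson processes, with induction on the number of generations, gives $\mathbb E_x e^{\eta sF}\le e^{sf(x)}$.

Intervals at $v$ that contain $t$ have intensity $O(1/q)\,y\Pr[dy]$. The weight of $K_Q$ is at most the sum of $f$ over the component of one of them. Summing over these intervals and applying Markov's inequality bounds the probability by $O(1/q)\,\mathbb E[ye^{sf(y)}]\,e^{-\eta sz}$. ∎

**Theorem 3.** *For each $\epsilon>0$ there are $C,\kappa>0$ such that the following hold for every graph of maximum degree at most $d$, every algorithm, and all $k,v,t$.*

1. *If $q\ge(\mu+\epsilon)d$, then $\Pr[h_t(v)=x_t(v)]\le Cq^{-\kappa}+Ce^{-\kappa t/n}$.*
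2. *If $q\ge\max\{C,2(\mu+\epsilon)d\}$, then $\Pr[h_t(v)=x_t(v)]\le 1/q+Ce^{-\kappa t/n}$.*

*Proof.* Call two trajectories *equivalent* if they have the same $x_0$ and the same equalities between adjacent space-time points. Equivalent trajectories are equally likely, since a transition probability depends only on whether the value changes. They also give $h_t(v)$ the same distribution.

*Part 1.* We may assume that $q$ is large. Let $K=K_{\{x_t(v)\}}$, and call a value *free* if it does not occur on the outer boundary $\partial K$. If $K$ avoids time $0$, giving all of $K$ any free value yields an equivalent trajectory with the same $K$. So, given $K$ and the values outside it, the algorithm is right with probability at most $1/\#\{\text{free values}\}$.

Put $z=\frac12\log q$. By Lemma 2, summed over the values, $K$ avoids time $0$ and has weight at most $z$, except with probability $Ce^{-\kappa t/n}+Cq^{-\kappa/2}$. Condition on $x_t(v)=a$ and on the set of all points with value $a$, and suppose that $K$ has these two properties.

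On each stretch of time in which a vertex avoids $a$, it now follows an independent stationary chain on the other $q-1$ values. This chain redraws with probability $(q-1)/(nq-1)\le1/n$.

A maximal time interval in $\partial K$ begins just before or just after a run of $K$ at the same vertex, or at the start of a run at a neighbor. So there are at most $(d+2)\cdot\#\text{runs}$ such intervals. Also $|\partial K|\le(d+2)|K|$. The values on $\partial K$ therefore come from at most
$$(d+2)\cdot\#\text{runs}+\mathrm{Bin}\big((d+2)|K|,\,1/n\big)$$
independent uniform draws. This has mean at most $qz/2$, so it is at most $qz$ with probability $1-e^{-\Omega(q)}$.

The number of values missed by at most $qz$ draws has mean at least $\sqrt q/2$. Its variance is at most its mean, by negative correlation. Hence at least $\sqrt q/4$ values are free with probability $1-O(q^{-1/2})$. This proves Part 1 after adjusting the constants.

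*Part 2.* Let $Q=\{a,b\}$. If $K_Q$ avoids time $0$, exchanging $a$ and $b$ on it is an involution between equivalent trajectories. By Lemma 2,
$$\Pr[h_t(v)=a,\ x_t(v)=a]\le\Pr[h_t(v)=a,\ x_t(v)=b]+(C/q)e^{-\kappa t/n}.$$
Average over $b\in[q]$, the case $b=a$ being trivial, and sum over $a$. ∎

## 3 Noisy Probes

From now on $G$ is $d$-regular, $q\le3d$, and constants depend only on $\epsilon$ and $\alpha$. We assume $d\ge C$ and $n\ge d^C$, where $C$ is chosen last, and we omit rounding.

An event holds *with very high probability* (wvhp) if it fails with probability at most $\exp(-n/d^{C'})$, for a constant $C'$ fixed before $C$. The process $(x_t)$ is stationary, so unconditional estimates apply at every time.

### 3.1 Difficulties with obvious algorithms

One would like to pass each label along its space-time cluster, but the clusters cannot be seen. If $u$ agrees with $v$ now, and $v$ agrees with $w$ later, then $v$ may have redrawn unnoticed in between. A constant fraction of such links are spurious, even without noise, and wrong labels spread as readily as right ones.

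Demanding two agreeing paths removes most spurious links. Over a long time, however, wrong labels become correlated with the state and may confirm each other. We therefore require the confirming paths to have long, disjoint middle sections. This permits a union bound over all possible sets of wrong labels.

### 3.2 Primer on Expander Graphs

Let $\mathcal N(S)$ be the set of vertices with a neighbor in $S$. Expanding the indicator of $X\subseteq V$ in eigenvectors gives
$$\sum_v\Big(\frac{|\mathcal N(v)\cap X|}{d}-\frac{|X|}n\Big)^2\le\lambda^2|X|,\tag{2}$$
$$\#\{\text{walks of length }\ell\text{ with both ends in }X\}\le d^\ell\big(|X|^2/n+\lambda^\ell|X|\big).\tag{3}$$

**Lemma 4.** *Fix $C_0,\xi>0$, and let $\lambda$ and $d/n$ be sufficiently small. Let $R$ contain each vertex independently with probability at most $C_0/d$. Then wvhp $|R|\le2C_0n/d$, and every $S\subseteq R$ satisfies*
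$$\Big|\,|\mathcal N(S)|/n-\big(1-e^{-d|S|/n}\big)\Big|\le\xi .$$

*Proof.* The size bound is Chernoff's. Let $\zeta=\xi/(4C_0+2)$. For a sequence $v_1,\dots,v_s$ with $s\le2C_0n/d$, put $X_i=V\setminus\mathcal N(\{v_1,\dots,v_i\})$ and $y_i=|X_i|/n$. Call $v_i$ *atypical* if $|\mathcal N(v_i)\cap X_{i-1}|/d$ differs from $y_{i-1}$ by more than $\zeta$. By (2), there are at most $(\lambda/\zeta)^2n$ atypical choices at each position.

The quantity $|y_i-(1-d/n)y_{i-1}|$ is at most $\zeta d/n$ at a typical position, and at most $d/n$ at any position. If fewer than $\zeta n/d$ positions are atypical, then $|y_s-(1-d/n)^s|\le\xi/2$, and the required estimate holds.

So every ordering of a violating set has at least $\zeta n/d$ atypical positions. The expected number of violating subsets of $R$ of size at most $2C_0n/d$ is therefore at most
$$\sum_s\frac{2^sn^s}{s!}\Big(\frac\lambda\zeta\Big)^{2\zeta n/d}\Big(\frac{C_0}d\Big)^s\le e^{2C_0n/d}\Big(\frac\lambda\zeta\Big)^{2\zeta n/d}\le e^{-n/d}.\qquad∎$$

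### 3.3 The Bridge Algorithm

We first deal with the noise. Fix constants $\tau\in(0,1)$ and $g\ge1$.

A *test* probes one edge once per step. It rejects as soon as the answers "different" outnumber the answers "equal" by $\Delta$. It accepts if this has not happened within $t_{\max}$ probes.

Give each test its own string of independent noise bits in advance. The string is a *miss* if it would reject an edge whose ends always agree. It is an *alarm* if it would accept an edge whose ends never agree. A miss has probability at most $(\alpha/(1-\alpha))^\Delta$, which is at most $\tau$ for a constant $\Delta$. By Hoeffding's inequality, an alarm has probability at most $\tau q^{-g}$ for a suitable $t_{\max}=O(\log q)$.

A *sweep* takes place in a *window* of $\tau n$ steps. It selects edges independently, each with probability at most $p$, and tests them $k$ at a time, starting a new test whenever one ends. Unfinished tests count as rejections. We use two facts.

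- If the sweep finishes, it accepts every selected edge whose ends agree throughout the window and whose string is not a miss.
- If an accepted edge's string is not an alarm, then its ends agree at some time in the window.

**Lemma 5.** *If $dp=O(q)$ and $k\ge Cq$, then a sweep finishes wvhp.*

*Proof.* Charge each selected edge the number of probes its string would use if the ends never agreed. This has mean at most $\Delta/(1-2\alpha)$. Charge a further $t_{\max}$ if the ends agree at some time in the window, which has probability at most $3/q$.

The total charge bounds the work and has mean $O(nq)$. By bounded differences (Lemma 12), it is $O(nq)$ wvhp. The sweep then ends within $O(nq)/k+t_{\max}\le\tau n$ steps. ∎

The algorithm runs in *phases*. A phase has $N$ rounds of $\sigma n$ steps, and the last $\tau n$ steps of each round form its window. Let $\ell=\lceil2/\epsilon\rceil+2$, so that $\lambda^\ell\le d^{-2}$ under the hypotheses of Theorem 9. The constants $\sigma,N,L,\tau,g$ are chosen below.

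For each value $a$ the algorithm keeps a set $A_a$ of *seeds*. Initially $A_a=x_0^{-1}(a)$ and $h=x_0$.

**Bridge Algorithm (one phase).**

1. Mark each vertex *reserve* independently with probability $\sigma$. The others are *bulk*.
2. Sweep all edges in each of the $N$ windows.
3. For each $a$, let $B_a$ be the set of vertices reachable from $A_a$ by a path of at most $L$ edges, with all vertices bulk and each edge accepted in some sweep of this phase.
4. An *$a$-bridge* is a walk $y,u_1,\dots,u_{\ell-1},z$ with $y,z\in B_a$, with distinct reserve vertices $u_i$, and with all edges accepted in the last sweep. Greedily choose a maximal family of $a$-bridges with disjoint interiors. Let $D_a$ consist of their vertices $u_1$.
5. For each $a$, set $h(v)=a$ on $D_a$, resolving conflicts arbitrarily. Keep $h$ until the next phase ends.
6. Form the new $A_a$ by keeping each vertex of $D_a$ independently with probability $1/16$.

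Since $\ell$ is constant, the running time is polynomial.

### 3.4 Main Analysis

Assume the hypotheses of Theorem 9, and put $c_0=1/(\mu-\epsilon)$. Then $c_0\le d/q\le1/\epsilon$ and $c_0\mu>1$.

For integer intervals $I=[i,j]\subseteq[1,N]$, define
$$\pi_I=(1-5\sigma)\sigma^2e^{-\sigma(j-i)},\qquad \Phi_J(s)=\pi_J\Big(1-\exp\Big(-c_0\sum_{I\cap J\ne\emptyset}s_I\Big)\Big).$$
The map $\Phi$ is monotone and Lipschitz on nonnegative vectors.

**Lemma 6.** *There are $\sigma<1/5$, $N\ge2$ and $\theta_1>0$, depending only on $\epsilon$, such that every nonzero $s\ge0$ satisfies $\Phi^L(s)_{[N,N]}\ge2\theta_1$ for all sufficiently large $L$.*

*Proof.* The derivative of $\Phi$ at $0$ is the matrix $M_{JI}=c_0\pi_J\mathbf 1[I\cap J\neq\emptyset]$, which is similar to a symmetric matrix. Put $f_{[i,j]}=f(\sigma(j-i))$. The spectral radius of $M$ is at least the Rayleigh quotient
$$c_0\sum_{I\cap J\ne\emptyset}\pi_I\pi_Jf_If_J\Big/\sum_I\pi_If_I^2 .$$
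An interval $[i,i+r]$ meets $r+r'+1$ translates of $[0,r']$. So, letting $N\to\infty$ and then $\sigma\to0$, the quotient tends to
$$c_0\,\frac{\iint(x+y)f(x)f(y)e^{-x-y}\,dx\,dy}{\int f(x)^2e^{-x}\,dx}=c_0\mu>1,$$
by (1). Fix $\sigma$ and $N$ for which it exceeds $1$.

Since $[1,N]$ meets every interval, $M$ has a positive Perron vector $w$, and $\Phi^2(s)$ is positive. For some $\delta>0$ we have $\Phi(uw)\ge(1+\delta)uw$ whenever $0\le u\le\delta$. By monotonicity, the iterates of $s$ eventually stay above $\delta w$. Take $\theta_1=\delta w_{[N,N]}/2$. ∎

Fix a phase. The *palette* $\Pi(v)$ is the set of values held by $v$ during this phase or the last window of the preceding phase. For the first phase, time $0$ takes the place of that window. Let $\Pi^*(v)$ be the set of values held in the last window of the present phase.

Put $R_a=\{v:a\in\Pi(v)\}$. This set contains each vertex independently with probability $O(1/q)$, so Lemma 4 applies to it. We first show that few correct seeds produce many bridges.

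**Lemma 7.** *There is $\theta>0$, depending only on $\epsilon$, such that for every $\rho>0$ there is an $L$ with the following property, for all constants $\tau\le\sigma^2$ and $g$. Wvhp, for every $a$, if at least $\rho n/q$ vertices of $A_a$ hold $a$ when the phase begins, then $|D_a|\ge\theta n/q$.*

*Proof.* Fix $a$. A vertex has *type* $[i,j]$ if

- it is bulk;
- its first draw of $a$ in this phase falls in round $i$, before the window;
- its next redraw falls in round $j+1$, or after the phase if $j=N$.

Such a vertex holds $a$ throughout windows $i,\dots,j$. Types are mutually exclusive, independent between vertices, and independent of earlier phases. Type $I=[i,j]$ has probability at least
$$(1-o(1))(1-\sigma)(\sigma-\tau)e^{-\sigma(j-i+1)}(1-e^{-\sigma})/q\ \ge\ \frac{\pi_I}{(1-\tau)q}.$$

Choose $L$ by Lemma 6 for the vector with $\rho/2$ in coordinate $[1,1]$ and zeros elsewhere. Then take $\xi$ sufficiently small. We apply Chernoff bounds conditionally on the past, and intersect the resulting events with those of Lemmas 4 and 5.

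*Spreading.* Call the seeds in $A_a$ that initially hold $a$ *exposed*. Put into $S_{[1,1]}$ those that are bulk and do not redraw in round 1. Wvhp there are at least $\rho n/(2q)$ of them. All other sets $S_I$ start empty.

Perform $L$ stages. At the start of a stage, set $X_J=\bigcup_{I\cap J\ne\emptyset}S_I$. For each $J$ in turn, *try* every unexposed $v\in\mathcal N(X_J)$ not yet tried for $J$, as follows. Choose a neighbor $u\in X_J$, say $u\in S_I$, and a window in $I\cap J$. Ask whether $v$ has type $J$. If it does, declare $v$ exposed, inspect the string of $uv$ in that window, and add $v$ to $S_J$ unless the string is a miss.

All we know about the type of an unexposed vertex is that certain other types are excluded. None of its strings has been inspected. So the tries for a given $J$ in a given stage succeed independently, each with conditional probability at least $\pi_J/q$. Wvhp the number of successes is at least $\pi_J/q$ times the number of tries, minus $\xi n/q$.

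Every exposed vertex lies in $R_a$. Thus all but $O(n/q)$ vertices of $\mathcal N(X_J)$ have been tried for $J$ by the end of the stage, and Lemma 4 applies to $X_J$. The sets $S_I$ are disjoint. Writing $s^r_I=|S_I|q/n$ after $r$ stages, we obtain, coordinatewise,
$$s^{r+1}\ge\Phi(s^r)-(L+2)\xi .$$
For small $\xi$, the final set $Y=S_{[N,N]}$ therefore has at least $\theta_1n/q$ vertices. They lie in $B_a$ and hold $a$ throughout the last window.

*Bridging.* For the analysis, give each reserve vertex a uniform layer in $\{1,\dots,\ell-1\}$. Say it has type $i$ if it is in layer $i$ and meets the two drawing conditions of type $[N,N]$. The old and new types are still mutually exclusive. Put $\pi'=\sigma^2/(2\ell)$. With conditional probability at least $\pi'/q$, an unexposed vertex not yet tried for $i$ has type $i$ and has no miss on two specified edges.

We grow disjoint paths from $Y_0=Y$. Suppose that $Y_{i-1}\subseteq R_a$ consists of the tips of at least $\theta_in/q$ disjoint paths of length $i-1$. The *candidates* are the unexposed vertices of $\mathcal N(Y_{i-1})$ if $i<\ell-1$, and of $\mathcal N(Y_{\ell-2})\cap\mathcal N(Y)$ if $i=\ell-1$.

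For disjoint $X,Y\subseteq R_a$, Lemma 4 and inclusion–exclusion give
$$|\mathcal N(X)\cap\mathcal N(Y)|/n\ge(1-e^{-d|X|/n})(1-e^{-d|Y|/n})-3\xi .$$
So in either case there are at least $\psi n$ candidates, where $\psi>0$ depends only on $\theta_1,\theta_i,c_0$.

Assign each candidate to one adjacent tip, and try it for type $i$, using the last window. When $i=\ell-1$, also inspect one edge to $Y$. A tip with $j\le d$ candidates has a successful one with probability at least
$$1-e^{-\pi'j/q}\ge(j/d)(1-e^{-\pi'c_0}),$$
independently of the other tips. Hence wvhp at least $\theta_{i+1}n/q$ paths extend, where $\theta_{i+1}=\epsilon\psi(1-e^{-\pi'c_0})/2$.

We end with $\theta_\ell n/q$ bridges with disjoint interiors. Each meets the interior of a member of the maximal family, and each member meets fewer than $\ell$ of them. So we may take $\theta=\theta_\ell/\ell$. None of the $\theta_i$ depends on $\rho$, $L$ or $\tau$. ∎

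Call a seed in $A_a\setminus R_a$ *false*, and put
$$m=n\,q^{-3/2}.$$

**Lemma 8.** *Let $L$ be any constant, and let $g=L+\ell+4$. Wvhp, for every $a$ and every possible set $A_a$ with at most $m/4$ false seeds, at most $2m$ vertices $v\in D_a$ have $a\notin\Pi^*(v)$.*

*Proof.* Let $\Lambda=\log q$, and let $\tilde O$ hide constant powers of $\Lambda$. Let $\nu(v)$ be one plus the number of redraws of $v$ in the period defining $\Pi(v)$. Call $v$ *irregular* if $\nu(v)>\Lambda$, or if an edge at $v$ has an alarm string in this phase. This has probability $O(q^{1-g})$.

By bounded differences, wvhp at most $m$ vertices lie within distance $L+\ell$ of an irregular vertex. So if the conclusion fails for $a$, there are $m$ bridges with disjoint interiors and $a\notin\Pi^*(u_1)$, such that the bridges and their paths to the seeds use only regular vertices. We show that wvhp no such family exists.

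*Chains of values.* Condition on the reserve marks and the redraw times, and delete all vertices with $\nu>\Lambda$. Each remaining palette consists of at most $\Lambda$ independent uniform draws.

A *chain* on distinct vertices $u_1,\dots,u_r$ is a sequence of values $b_0,\dots,b_r$ with $b_{i-1},b_i\in\Pi(u_i)$ for each $i$. For bounded $r$ and prescribed $b_0,b_r$,
$$\Pr[\text{a constant chain exists}]=\tilde O(q^{-r}),\qquad\Pr[\text{a nonconstant chain exists}]=\tilde O(q^{-r-1}).\tag{4}$$
Indeed, a sequence with $j$ changes is a chain with probability at most $(\Lambda/q)^{r+j}$. For $j\ge1$ there are at most $2^rq^{j-1}$ such sequences.

Let $H$ be the subgraph of $G$ on the remaining bulk vertices that keeps an edge when the palettes of its ends intersect. The paths from our bridges to the seeds lie in $H$.

*Ends reached from seeds that are not false.* Let $T$ be the set of vertices within $H$-distance $L$ of $R_a\cap V(H)$. Summing (4) over paths gives $\mathbb E|T\cap R_a|=\tilde O(n/q)$, and $\mathbb E|T\cap R_b|=\tilde O(n/q^2)$ for $b\ne a$. By bounded differences, wvhp
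$$|T|=\tilde O(n/q),\qquad|T\cap R_b|=\tilde O(n/q^2)\quad\text{for all }b\ne a.\tag{5}$$

*Ends reached from false seeds.* Let $\mathcal W$ be the family of vertex sets of forests in $H$ with at most $m/4$ components and at most $2Lm$ edges. The ends of our $m$ bridges lie in $T\cup W$ for some $W\in\mathcal W$.

To count these forests, choose the roots in at most $(4en/m)^{m/4}$ ways. Given the roots, breadth-first search encodes a forest of $G$ with $j$ edges as a string of $d(2L+1)m$ bits with $j$ ones. The forest lies in $H$ with probability at most $(\Lambda^2/q)^j$. Hence
$$\mathbb E|\mathcal W|\le(4eq^{3/2})^{m/4}\,\Lambda^{4Lm}\,(1+1/q)^{d(2L+1)m}=\big(\tilde O(q^{3/8})\big)^m.\tag{6}$$

*The bridges.* Condition also on the bulk palettes, assume (5), and fix $W\in\mathcal W$. Put $Z=T\cup W$ and $Z_b=Z\cap R_b$. Since $|W|=O(m)$ and palettes have size at most $\Lambda$,
$$|Z|\le\sum_b|Z_b|=\tilde O(n/q),\qquad\sum_{b\ne a}|Z_b|^2\le2\sum_{b\ne a}|T\cap R_b|^2+2(\Lambda|W|)^2=\tilde O(n^2/q^3).$$

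Consider a walk $y,u_1,\dots,u_{\ell-1},z$ in $G$ with ends in $Z$ and with distinct undeleted reserve vertices inside. Call it *suspect* if its interior carries a chain that starts in $\Pi(y)$, ends in $\Pi(z)$, and is not identically $a$. Each of our $m$ bridges is suspect: the ends of each edge share a value in the last window, and the first such value is not $a$.

By (3), (4) and $\lambda^\ell=O(q^{-2})$, the expected number of suspect walks is at most
$$\tilde O\Big(\frac{|Z|^2}n+\frac{|Z|}{q^2}\Big)+\tilde O(q)\sum_{b\ne a}\Big(\frac{|Z_b|^2}n+\frac{|Z_b|}{q^2}\Big)=\tilde O(n/q^2)=\tilde O(mq^{-1/2}).$$
The first term counts nonconstant chains and the second counts constant ones.

Walks with disjoint interiors are suspect independently. So $m$ suspect walks with disjoint interiors exist with probability at most
$$\big(\tilde O(mq^{-1/2})\big)^m/m!=\big(\tilde O(q^{-1/2})\big)^m .$$
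Sum over $W$ and take expectations using (6). The result is $(\tilde O(q^{-1/8}))^m\le e^{-m}$. None of the events we excluded depends on the seeds. ∎

**Theorem 9.** *For all $\epsilon>0$ and $\alpha<1/2$ there are $C,\theta_*>0$ with the following property. Let $G$ be $d$-regular with $d\ge C$, $n\ge d^C$ and $\lambda\le d^{-\epsilon}$, and let $\epsilon d\le q\le(\mu-\epsilon)d$. With $Cq$ probes per step, the Bridge Algorithm has $\mathrm{acc}_t\ge\theta_*$ for all $t\le\exp(n/d^C)$, with probability at least $1-\exp(-n/d^C)$.*

*Proof.* Take $\sigma,N$ from Lemma 6 and $\theta\le1$ from Lemma 7. Set $\rho=\theta/32$, take the corresponding $L$, and put $g=L+\ell+4$ and $\tau=\min(\sigma^2,\theta/16)$. We maintain the following invariant at the start of each phase:

> Every $A_a$ has at least $\rho n/q$ vertices holding $a$, and at most $m/4$ false seeds.

It holds initially wvhp. Suppose that it holds at the start of a phase. Wvhp, Lemma 7 gives $|D_a|\ge\theta n/q$, and Lemma 8 shows that at most $2m$ vertices of $D_a$ never hold $a$ in the last window.

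Also wvhp, at most $2\tau n/q$ vertices hold $a$ in that window and then redraw within it. So at most $\theta n/(4q)$ vertices of $D_a$ fail to hold $a$ when the phase ends, and at least $3\theta n/(4q)$ do hold it.

A vertex with $a\in\Pi^*(v)$ cannot be a false seed for $a$ in the next phase. After Step 6, the expected number of false seeds is therefore at most $m/8$. The expected number of seeds holding $a$ is at least $\frac32\rho n/q$. Chernoff bounds restore the invariant wvhp.

At the end of the phase, at least $3\theta n/4$ vertices lie in the set $D_a$ of their own value. At most $\theta n/4$ of them also lie in another set. So $h$ is right on at least $\theta n/2$ vertices. Wvhp at least an $e^{-N\sigma}/2$ fraction of these do not redraw during the next phase. The same bound covers the first phase, where $h=x_0$.

Take $\theta_*=\theta e^{-N\sigma}/4$. A union bound over the phases completes the proof. ∎

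### 3.5 Further Analysis

When $q$ is well below the threshold, a vote among agreeing neighbors is enough, and it is nearly always right.

**Theorem 10.** *For all $\epsilon>0$ and $\alpha<1/2$ there is $C$ with the following property. If $G$ is $d$-regular, $n\ge d^C$ and $q\lambda^2\le1/C$, then a polynomial-time algorithm with $Cq$ probes per step has $\mathrm{acc}_t\ge1-\epsilon$ for all $t\le\exp(n/d^C)$, with probability at least $1-\exp(-n/d^C)$.*

*Proof.* Taking the trace of the squared normalized adjacency matrix gives $\lambda^2\ge1/d-1/n$. Hence $d\ge Cq/2$. Put $\beta=\min(\epsilon/2,1/100)$, $\tau=\beta/10$ and $g=1$, and let $r$ be a large constant.

Split $V$ into halves $V'$ and $V''$. Run consecutive sweeps, selecting each edge between the halves with probability $rq/d$. After a sweep, each vertex takes the most frequent old label among the other ends of its accepted edges.

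We maintain that, for each $a$, at most $\beta n/q$ vertices of value $a$ are mislabeled when a sweep begins. Fix a sweep and a value $a$. Call a vertex *steady* if it does not redraw during the sweep. Let $Q$ be the steady vertices of $V''$ with value $a$. Let $U$ be the unsteady vertices that hold $a$ at the start of the sweep or during it. Wvhp $n/(3q)\le|Q|\le n/q$ and $|U|\le3\tau n/q$.

Condition only on the trajectories in $V''$ during this sweep, and assume these bounds for $Q$ and $U\cap V''$. Fix $S\subseteq Q$ with $|S|\le\beta n/q$. For $v\in V'$, define two counts:

- $Y_v$ is the number of selected edges from $v$ to $Q\setminus S$ with no miss;
- $Z_v$ is the number of selected edges at $v$ that lead to $S\cup(U\cap V'')$ or have an alarm.

Say that $v$ *fails* if it is steady with value $a$ and $Y_v\le Z_v$. If $S$ is the mislabeled part of $Q$ and the sweep finishes, then every steady vertex of value $a$ in $V'$ that does not fail receives the label $a$.

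Apply (2) to $Q\setminus S$ and to $S\cup(U\cap V'')$, with deviation $1/(100q)$. For all but $O(q\lambda^2n)$ vertices $v\in V'$, we get $\mathbb EY_v\ge0.3r$ and $\mathbb EZ_v\le0.03r$. Failures are independent over $v\in V'$, and their expected number is at most $\delta n/q$, where $\delta=e^{-\Omega(r)}+O(q\lambda^2)$. For large $r$ and then large $C$,
$$\Pr[\text{at least }\beta n/(4q)\text{ vertices fail}]\le(4e\delta/\beta)^{\beta n/(4q)}\le4^{-n/q}.$$
There are at most $2^{n/q}$ choices of $S$, so wvhp the bound holds for all of them.

Repeat with the halves exchanged. After the sweep, at most $(\beta/2+3\tau)n/q\le\beta n/q$ vertices of value $a$ are mislabeled. During a sweep, wvhp at most $2\tau n$ further errors arise. Lemma 5 and a union bound over the sweeps finish the proof. ∎

**Corollary 11.** *Fix $\epsilon>0$ and $\alpha<1/2$. Consider $d$-regular graphs with $\lambda\le3/\sqrt d$, $d$ large and $n\ge d^C$. For every $2\le q\le(1+\sqrt2-\epsilon)d$, accuracy $\Omega(1)$ can be kept for $\exp(n/d^C)$ steps with $O(q)$ noisy probes per step. For $q\ge(1+\sqrt2+\epsilon)d$, every algorithm has expected accuracy $q^{-\Omega(1)}$ at all times $t\ge n\log q$.*

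*Proof.* Use Theorem 10 when $q/d$ is below a small constant, Theorem 9 from there up to $\mu-\epsilon$, and Theorem 3 above the threshold. ∎

### 3.6 Discussion

The threshold does not depend on the noise rate. Nor does it move if the algorithm is limited to $O(q)$ probes per step, which by Theorem 1 is the least possible order for constant accuracy.

Three questions remain open. Between $\mu d$ and $2\mu d$ we prove that the accuracy is polynomially small, but not that it tends to exactly $1/q$. We do not determine the best accuracy below the threshold, and our constants are far from practical. Finally, the polynomial bound on $\lambda$ is used only in Lemma 8, and we do not know whether $\lambda=o(1)$ suffices.

## 4 Appendix

**Lemma 12 (Chernoff bounds and bounded differences; see [11]).** *If $X$ is a sum of independent indicators with mean $E$, then for $s>0$,*
$$\Pr[X\ge s]\le(eE/s)^s,\qquad\Pr[|X-E|\ge s]\le2e^{-s^2/(2E+s)}.$$
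*If $F$ is a function of $n$ independent variables, and changing one variable changes $F$ by at most $b$, then*
$$\Pr[|F-\mathbb EF|\ge s]\le2e^{-2s^2/(nb^2)}.$$

In our uses of the last inequality there is one variable per vertex. It consists of the vertex's trajectory and marks, together with the selection and noise bits of its edges to later vertices in a fixed order. In each case $b\le d^{O(1)}$ and $s\ge n/d^{O(1)}$, so the resulting bound holds wvhp.
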